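\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathds{1}}
\newcommand{\ot}{\otimes}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Naf}{\mathsf{N}}
\newcommand{\Gb}{\mathbf{G}}

\begin{document}
\title{The query cost of removing the ancilla from tests of unitary quantum processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many parallel queries to an unknown $d$-dimensional unitary it takes to do, without an ancilla, whatever $n$ queries can do with one. Earlier work removed the ancilla from particular protocols, and gave a general upper bound for large ancillas. We show that $n+d$ queries always suffice, and that as $d\to\infty$ the optimal number for property testing is $(1+o(1))\,n\max\{1,\,2\log d/\log(n\log d)-1\}$, uniformly in $n$. Deciding whether a unitary is symmetric or antisymmetric takes one query with an ancilla. Without one it takes, up to an additive constant, the least $m$ for which $S_m$ has an irreducible representation of dimension at least $d$.
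\end{abstract}
\maketitle

\section{Introduction}

Procedures that test an unknown quantum process often keep an \emph{ancilla}, a system that is entangled with the probes but does not pass through the process. When the process is unitary there is a substitute. Parallel uses of one unitary act trivially on the multiplicity spaces of the Schur-Weyl decomposition, so these spaces can hold the reference. Xie \cite{xie} used this to certify a $d$-dimensional unitary at distance $\varepsilon$ with $O(d^2/\varepsilon)$ queries, with no ancilla when $\varepsilon$ is small. We ask how far the substitution goes. If some property of unitaries can be tested with $n$ queries and an ancilla, how many queries can it require without one?

A \emph{task} is a pair of disjoint sets $\mathcal P,\mathcal Q\subset\mathrm U(d)$, where $d\ge2$. An $n$-query \emph{tester} prepares a state on $(\C^d)^{\ot n}\ot\mathcal R$, applies $U^{\ot n}\ot\1$, and performs an arbitrary POVM. It may use classical randomness. It is \emph{ancilla-free} if $\dim\mathcal R=1$; its probes may still be entangled with each other and measured jointly. As in \cite{xie}, a tester is \emph{eligible} under two conditions:

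(1) (Completeness) every $U\in\mathcal P$ is accepted with probability at least $2/3$;

(2) (Soundness) every $U\in\mathcal Q$ is accepted with probability at most $1/3$.

We write $\Naf(n,d)$ for the least $N$ such that every task with an eligible $n$-query tester has an eligible ancilla-free $N$-query tester.

Multiplicity spaces were used in place of an ancilla for estimation in \cite{cdps,bbm,cds}. Kahn \cite{kahn} observed that they are large enough whenever the Young diagram is strict with $d$ rows. The closest general result is due to Chiribella, D'Ariano and Roetteler \cite[Theorem 4]{cdr}: an ancilla of large dimension $d_A$ can be traded for $O(\log_d d_A)$ extra queries. That estimate is asymptotic in $d_A$, and we shall see that it does not extend to $d_A=d$.

On the side of lower bounds, a single use of the Werner-Holevo channels is the standard case in which a large ancilla is necessary \cite{mpw,pw}. Liu et al.\ \cite{liu} showed that efficiently recognizing the circular orthogonal and symplectic ensembles requires entanglement. Zheng et al.\ \cite{zheng} proved memory lower bounds for tomography in a sequential model with one query register. In our model the probes themselves supply entanglement and memory, and we know of no earlier determination of $\Naf(n,d)$ for growing $d$.

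We prove that
\[
\Naf(n,d)=(1+o(1))\,n\max\Big\{1,\ \frac{2\log d}{\log(n\log d)}-1\Big\}\qquad(d\to\infty),
\]
uniformly in $n\ge1$. Thus an ancilla is worth a factor $(2+o(1))\log d/\log\log d$ for a bounded number of queries, a factor $2/a-1+o(1)$ for $n=d^a$ queries with $0<a<1$, and only $1+o(1)$ for $n\ge d$. For one query and even $d$ we locate the answer within six consecutive integers. The upper bounds are short consequences of the ideas in \cite{kahn,cdr}. Our main contribution is the lower bounds, which show that no ancilla-free tester can do asymptotically better, even one designed for the task and allowed to err. They draw on data hiding with symmetric and antisymmetric states \cite{dlt,ew}, the transposition bound \cite{hw}, and the hardness of parity in the polynomial method \cite{beals}.

\section{Removing the ancilla from unitary testers}

Logarithms are natural unless marked, and $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Frobenius norms, and $\mathsf T$ for transposition. In the Schur-Weyl decomposition
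\[
(\C^d)^{\ot N}=\bigoplus_\lambda\Hc_\lambda\ot\Kc_\lambda ,
\]
$\lambda$ runs over partitions of $N$ with at most $d$ rows. Let $P_\pi$ be the action of $\pi\in S_N$ on the tensor factors, $\Pi_\lambda$ the isotypic projectors, $f_\lambda=\dim\Kc_\lambda$ and $h_\lambda(d)=\dim\Hc_\lambda$. We use the standard identities \cite{mac}
\begin{equation}\label{dim}
h_\lambda(d)=\frac{f_\lambda}{N!}\prod_{(i,j)\in\lambda}(d+j-i),\qquad
\sum_\lambda h_\lambda(d)^2=\binom{d^2+N-1}{N},\qquad
\sum_{\pi\in S_N}x^{\mathrm{cyc}(\pi)}=\prod_{i=0}^{N-1}(x+i).
\end{equation}
Put $b_m=\max_{\lambda\vdash m}f_\lambda$, with $b_0=1$. Then
\begin{equation}\label{bm}
2^{-m/2}\sqrt{m!}\le b_m\le\sqrt{m!},\qquad b_{m+1}\ge\max\{1,\sqrt m/2\}\,b_m .
\end{equation}
The first pair of bounds holds because $\sum f_\lambda^2=m!$ and $m$ has at most $2^m$ partitions. For the last one, induce $\Kc_\lambda$ to $S_{m+1}$. The result has dimension $(m+1)f_\lambda$ and at most $\sqrt{2m}+1$ irreducible constituents.

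All Gaussians below are complex, centered and circularly symmetric. If $G$ is a Gaussian matrix and $\Phi(X)=\E\,GXG^\dagger$, Wick's formula reads
\begin{equation}\label{wick}
\E\,G^{\ot N}XG^{\dagger\ot N}=\sum_{\pi\in S_N}\Phi^{\ot N}(XP_\pi^{-1})P_\pi .
\end{equation}
For a $d\times d$ matrix with independent entries of variance $1/d$, Schur orthogonality and \eqref{dim} turn the right side into
\begin{equation}\label{twirl}
\mathcal G_N(X)=\bigoplus_\lambda\kappa_\lambda\,\frac{\1_{\Hc_\lambda}}{h_\lambda(d)}\ot\tr_{\Hc_\lambda}(\Pi_\lambda X\Pi_\lambda),
\qquad \kappa_\lambda=\prod_{(i,j)\in\lambda}\Big(1+\frac{j-i}{d}\Big).
\end{equation}
The average over a Haar random unitary is the same expression with every $\kappa_\lambda$ replaced by $1$.

We begin with the upper bound, which preserves the whole output state.

\begin{thm}\label{upper}
Let $m_0$ be the least integer with $b_{m_0}\ge\binom{n+d-1}{n}$, and let $m=\min\{d,m_0\}$. For every input $\psi$ of an $n$-query tester there are a state $\phi$ on $(\C^d)^{\ot(n+m)}$ and a channel that maps $U^{\ot(n+m)}\phi$ to $(U^{\ot n}\ot\1)\psi$ for all $U\in\mathrm U(d)$. In particular, $\Naf(n,d)\le n+m$.
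\end{thm}

\begin{proof}
By enlarging $\mathcal R$ we may assume that $\psi$ is pure. Its component in $\Hc_\lambda\ot(\Kc_\lambda\ot\mathcal R)$ has Schmidt rank at most $h_\lambda(d)$. So $\psi\in\bigoplus_\lambda\Hc_\lambda\ot\mathcal S_\lambda$ for some subspaces with $\dim\mathcal S_\lambda\le h_\lambda(d)$. When the boxes of $\lambda$ are listed row by row, the $t$-th box has $j-i\le t-1$.

Suppose $m=m_0\le d$. By \eqref{dim}, $h_\lambda(d)\le\binom{n+d-1}{n}f_\lambda\le b_mf_\lambda$. Choose $\nu\vdash m$ with $f_\nu=b_m$, and embed each $\mathcal S_\lambda$ isometrically in $\Kc_\lambda\ot\Kc_\nu$. This embeds $\psi$ in $(\C^d)^{\ot n}\ot\Kc_\nu$. Append any unit vector of $\Hc_\nu$ to obtain $\phi$. After the queries, discard $\Hc_\nu$ and undo the embeddings.

Suppose $m=d$. Let $\mu$ be $\lambda$ with a column of $d$ boxes added. Then $\Hc_\mu\cong\det\ot\Hc_\lambda$, and, as in Kahn's computation \cite{kahn},
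\[
\frac{h_\mu(d)}{f_\mu}=\frac{d!}{(n+d)!}\prod_{(i,j)\in\lambda}(d+1+j-i)\le1 .
\]
Hence $\Hc_\lambda\ot\mathcal S_\lambda$ embeds in $\Hc_\mu\ot\Kc_\mu$. The resulting isometry on the direct sum intertwines the two actions of $U$ up to the global phase $\det U$. Apply it before the queries and undo it afterwards.
\end{proof}

For one query this construction is optimal up to an additive constant, and the hard task is to recognize a time-reversal symmetry class.

\begin{thm}\label{one}
Let $d$ be even, and let $m_d$ be the least $m$ with $b_m\ge d$. One query with an ancilla decides with certainty whether $U^{\mathsf T}=U$ or $U^{\mathsf T}=-U$. For large $d$, the least number of queries of an eligible ancilla-free tester for this task lies between $m_d-4$ and $m_d+1$. The same bounds hold for $\Naf(1,d)$, and $m_d=(2+o(1))\log d/\log\log d$.
\end{thm}

\begin{proof}
The Choi state of $U$ is an eigenvector of the swap with eigenvalue $\pm1$, so one query suffices. Theorem~\ref{upper} gives the upper bounds, and \eqref{bm} gives the asymptotics of $m_d$.

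Suppose an ancilla-free tester with $N\le m_d$ queries is eligible. Let $U_\pm$ have the distribution on $\{U\in\mathrm U(d):U^{\mathsf T}=\pm U\}$ that is invariant under $U\mapsto WUW^{\mathsf T}$. By averaging, there are a unit vector $\psi$ and $0\le M\le\1$ such that $p(X)=\|M^{1/2}X^{\ot N}\psi\|^2$ satisfies $\E p(U_+)-\E p(U_-)\ge1/3$.

Let $G_\pm=(Z\pm Z^{\mathsf T})/\sqrt{2d}$, where $Z$ has independent standard Gaussian entries. We use the comparison of Fock and Shilov boundary norms of Faraut and Kor\'anyi \cite[Sec.~3]{fk}, which in these two cases says the following. The homogeneous polynomials of degree $N$ on symmetric, or antisymmetric, matrices split into subspaces indexed by partitions $\lambda\vdash N$. These are orthogonal for both $G_\pm$ and $U_\pm$, and on the subspace $\lambda$,
\[
\frac{\E|g(G_+)|^2}{\E|g(U_+)|^2}=\prod_{(i,j)\in\lambda}\Big(1+\frac{2j-i}{d}\Big),\qquad
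\frac{\E|g(G_-)|^2}{\E|g(U_-)|^2}=\prod_{(i,j)\in\lambda}\Big(1+\frac{j-2i}{d}\Big).
\]
Since $p$ is a sum of terms $|g|^2$ and $p(U_\pm)\le1$, we get $|\E p(G_\pm)-\E p(U_\pm)|\le\epsilon:=e^{2N^2/d}-1$.

For $G_\pm$ we have $\Phi(X)=(\tr(X)\1\pm X^{\mathsf T})/d$. Expand \eqref{wick} according to the set $S$ of transposed positions, and put $t=|S|$. Write $\pi=\tau\sigma$, where $\tau$ fixes $S$ pointwise and $\sigma$ is one of at most $N^t$ coset representatives. The term of $S$ is then
\[
(\pm1)^td^{-t}\sum_\sigma(\mathsf T_S\ot\mathcal G_{N-t})\big(\ket\psi\bra\psi P_\sigma^{-1}\big)P_\sigma .
\]
For an operator on $(\C^d)^{\ot t}\ot\Kc_\nu$, transposing the first factor gives the same trace norm as transposing the second. The latter increases the trace norm by a factor of at most $f_\nu$. Hence \eqref{twirl} yields
\[
\|(\mathsf T_S\ot\mathcal G_{N-t})(X)\|_1\le e^{N^2/d}\,b_{N-t}\,\|X\|_1 .
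\]
Only odd $t$ contribute to the difference of the two signs, so
\[
|\E p(G_+)-\E p(G_-)|\le2e^{N^2/d}b_{N-1}\sum_{t\text{ odd}}\frac{(N^2/d)^t}{t!}=\epsilon\,b_{N-1}.
\]
For large $d$ it follows that $1/3\le\epsilon(b_{N-1}+2)\le9N^2b_{N-1}/d$. In particular $N\to\infty$ with $d$. By \eqref{bm},
\[
b_{N+4}\ge\Big(\frac{\sqrt{N-1}}2\Big)^5\frac{d}{27N^2}\ge d
\]
for large $d$, which means that $N\ge m_d-4$.
\end{proof}

For $n$ queries we hide $n$ signs in $n$ blocks of columns and ask for their product. A block diagonal unitary would be a poor choice, because a tester could store information in the block labels. We therefore let all blocks share one output space, and first analyze a Gaussian model of this situation.

Let $n,k,\ell$ be positive integers, let $q$ be a power of two with $q^2>n$, and put $r=qk$. Choose distinct non-identity Pauli strings $\sigma_1,\dots,\sigma_n$ on $\C^q$. They are Hermitian, unitary, traceless and pairwise orthogonal. Set
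\[
\Ic=\C^n\ot\C^k,\qquad \Oc=\C^\ell\ot\C^q\ot\C^k,\qquad
O_i=\1_\ell\ot\sigma_i\ot\mathrm{SWAP}\ \text{ on }\ \Oc\ot\C^k .
\]
Given $s\in\{\pm1\}^n$, let $G:\Ic\to\Oc$ have independent blocks $G_i=G(\ket i\ot\cdot)$, where the vector $\sum_yG_i\ket y\ot\ket y$ is Gaussian with covariance $(\1+s_iO_i)/(\ell r)$. This vector lies in the eigenspace $O_i=s_i$. Let $\Gb$ be $G$ with any number of further columns, whose entries are independent Gaussians of variance $1/(\ell r)$. Then
\begin{equation}\label{cov}
\E\,\Gb X\Gb^\dagger=\frac{\1_\ell}{\ell}\ot\Lambda_s(X),\qquad
\Lambda_s(X)=\frac{\tr X}{r}\1+\sum_{i=1}^ns_i\Theta_i(X),\qquad
\Theta_i(X)=\frac1r\,\sigma_i\ot X_{ii}^{\mathsf T},
\end{equation}
where $X_{ii}$ is the $k\times k$ diagonal block with label $i$. For every $s\in[-1,1]^n$, the map $\Lambda_s$ is a channel whose Choi matrix has norm at most $2/r$. Write $s^I=\prod_{i\in I}s_i$.

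\begin{lem}\label{gauss}
Let $N\le\min\{\ell^2,r^2\}$, let $I\subset[n]$ have $t\ge1$ elements, and let $\psi,\phi$ be unit vectors. With $s$ uniform in $\{\pm1\}^n$, put $\Delta=\E\big[s^I\,\Gb^{\ot N}\ket\psi\bra\phi\Gb^{\dagger\ot N}\big]$. If $t>N$ then $\Delta=0$, and otherwise
\[
\|\Delta\|_1\le16^N\,k^{-t/2}\,\big((N-t)!\big)^{1/4}.
\]
\end{lem}

\begin{proof}
By \eqref{wick} and \eqref{cov}, the Gaussian average is a polynomial in $s$ of degree at most $N$, which settles $t>N$. Apply $\frac12(g(1)-g(-1))=\frac12\int_{-1}^1g'$ to each $s_i$ with $i\in I$. This writes $\Delta$ as an average, over points $s\in[-1,1]^n$, of the mixed derivative $\partial_I$ of that polynomial. Now
\[
\partial_I\Lambda_s^{\ot N}=\sum_{S\subset[N],\,|S|=t}\Psi_S,\qquad
\Psi_S=\sum_{w}\Big(\bigotimes_{a\in S}\Theta_{w(a)}\Big)\ot\Xi,
\]
where $w$ runs over the bijections $S\to I$, and $\Xi=\Lambda_s^{\ot(N-t)}$ acts on the other positions. There are at most $2^N$ sets $S$ and at most $2^N$ isotypic components of $\phi$. At the cost of a factor $4^N$, we may thus fix $s$ and $S$, assume $\phi=\Pi_\mu\phi$, and bound the trace norm of
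\[
Y=\ell^{-N}\sum_\pi P^{(\ell)}_\pi\ot\Omega_\pi P^{(r)}_\pi,\qquad \Omega_\pi=\Psi_S\big(\ket\psi\bra\phi P_\pi^{-1}\big).
\]
The superscripts give the dimension of the permuted factors. Reindexing the sum shows that multiplying $Y$ on the right by a permutation is the same as multiplying $\bra\phi$ by it. Hence $Y=Y\Pi_\mu$.

We first pass to the Frobenius norm. Decomposing $(\C^\ell)^{\ot N}$ gives $Y=\ell^{-N}\bigoplus_\alpha\1_{\Hc_\alpha}\ot Y_\alpha$ with $Y_\alpha=\sum_\pi\pi_\alpha\ot\Omega_\pi P_\pi^{(r)}$, where $\pi_\alpha$ is the action on $\Kc_\alpha$. The Plancherel formula gives
\[
\sum_\alpha f_\alpha\|Y_\alpha\|_2^2\le N!\sum_\pi\|\Omega_\pi\|_2^2 .
\]
The rank of $Y_\alpha$ is at most the dimension of the $\mu$-isotypic part of $\Kc_\alpha\ot(\C^r)^{\ot N}$. Using $|\chi_\alpha|\le f_\alpha$, the Cauchy-Schwarz inequality, \eqref{dim} and $r^2\ge N$, we find
\[
\operatorname{rank}Y_\alpha\le\frac{f_\mu}{N!}\sum_\pi\chi_\mu(\pi)\chi_\alpha(\pi)r^{\mathrm{cyc}(\pi)}
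\le\frac{f_\mu f_\alpha}{\sqrt{N!}}\,(2r^2)^{N/2}.
\]
Also $\sum_\alpha h_\alpha(\ell)^2\le(2\ell^2)^N/N!$, since $\ell^2\ge N$. Applying Cauchy-Schwarz to $\|Y\|_1\le\ell^{-N}\sum_\alpha h_\alpha(\ell)\sqrt{\operatorname{rank}Y_\alpha}\,\|Y_\alpha\|_2$ yields
\begin{equation}\label{to2}
\|Y\|_1^2\le2^{3N/2}\,\frac{f_\mu}{\sqrt{N!}}\;r^N\sum_\pi\|\Omega_\pi\|_2^2 .
\end{equation}

We next bound the sum. For a vector $v$, let $v_w$ be its component with label $w(a)$ at each position $a\in S$, with these labels removed. Thus $v_w$ has one factor $\C^k$ at each position of $S$. The operators $\bigotimes_a\sigma_{w(a)}$ are orthogonal with squared norm $q^t$, and partial transposition preserves $\|\cdot\|_2$. Therefore
\[
\|\Omega_\pi\|_2^2=(rk)^{-t}\sum_w\big\|(\mathrm{id}\ot\Xi)\big(\ket{\psi_w}\bra{(P_\pi\phi)_w}\big)\big\|_2^2 .
\]
Let $K_a$ be Kraus operators of $\Xi$, and let $\Xi^c(\rho)=[\tr(K_a\rho K_{a'}^\dagger)]_{a,a'}$ be the complementary channel. Expanding the norm gives
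\[
\|(\mathrm{id}\ot\Xi)(\ket u\bra v)\|_2^2=\tr\big[\Xi^c(\rho_u)\,\Xi^c(\rho_v)\big],
\]
where $\rho_u,\rho_v$ are the marginals on the positions outside $S$. The matrix $\Xi^c(\1)$ is the Gram matrix of the $K_a$, so it has the same norm as the Choi matrix of $\Xi$. Hence $\|\Xi^c(\rho)\|\le(2/r)^{N-t}\|\rho\|$ for $\rho\ge0$.

Let $\rho_w$ be the average over $\pi$ of the marginal of $(P_\pi\phi)_w$. Since $\sum_w\|\psi_w\|^2\le1$, we obtain
\begin{equation}\label{sum2}
r^N\sum_\pi\|\Omega_\pi\|_2^2\le2^Nk^{-t}\,N!\,\max_w\|\rho_w\| .
\end{equation}
Put $\bar\phi=\frac1{N!}\sum_\pi P_\pi\ket\phi\bra\phi P_\pi^{-1}$ and $\rho=\tr_S\bar\phi$. Since $\bar\phi$ is invariant under permutations of $S$, the $t!$ operators $\rho_w$ are equal. Their sum is at most $\rho$, so $\|\rho_w\|\le\|\rho\|/t!$.

Let $g_\nu$ be the multiplicity of $\Kc_\nu$ in the restriction of $\Kc_\mu$ to $S_{N-t}$. The state $\bar\phi$ is maximally mixed on $\Kc_\mu$. So the $\nu$-isotypic block of $\rho$ has trace $g_\nu f_\nu/f_\mu$ and is maximally mixed on $\Kc_\nu$, which gives $\|\rho\|\le\max_\nu g_\nu/f_\mu$. Finally,
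\[
\sum_\nu g_\nu^2=\frac1{(N-t)!}\sum_{\tau\in S_{N-t}}\chi_\mu(\tau)^2\le\frac{N!}{(N-t)!}.
\]
Substituting into \eqref{sum2} and \eqref{to2},
\[
\|Y\|_1^2\le2^{5N/2}k^{-t}\binom Nt\sqrt{(N-t)!}\le2^{7N/2}k^{-t}\sqrt{(N-t)!}\,.
\]
Restoring the factor $4^N$ completes the proof.
\end{proof}

The matrix $G$ is only close to an isometry. Replacing it by its polar part would add a little noise to every sign, which can destroy their product. In the next proof we instead repair $G$ through a rarely used branch that announces the queried sign.

\begin{thm}\label{main}
As $d\to\infty$, uniformly in $n\ge1$,
\[
\Naf(n,d)=(1+o(1))\,n\max\Big\{1,\ \frac{2\log d}{\log(n\log d)}-1\Big\}.
\]
\end{thm}

\begin{proof}
Put $L=\log(n\log d)$ and $\xi=\log d/L$, and fix $\delta\in(0,1/20)$. Throughout, $d$ is large in terms of $\delta$, and $o(\cdot)$ is uniform in $n$. It suffices to prove both bounds up to factors $1\pm(C\delta+o(1))$.

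\emph{Upper bound.} Let $n\le d$, so that $\xi\ge1-o(1)$. Then
\[
\log\binom{n+d-1}{n}\le n\log\frac{2ed}{n}=n(\log d-L)+o(n\log d).
\]
Take $m=\lceil n(2\xi-2+\delta\xi)\rceil$. Since $m\ge\delta n\xi/2$ and $n\xi=e^L/L\to\infty$, we have $\log m\ge(1-o(1))L$. By \eqref{bm},
\[
\log b_m\ge(1-o(1))\frac{mL}2\ge n(\log d-L)+\Big(\frac\delta2-o(1)\Big)n\log d .
\]
Theorem~\ref{upper} now gives $\Naf(n,d)\le n+m$. If $n>d$, then $\binom{n+d-1}{n}\le4^n\le b_{\lceil\delta n\rceil}$, so $\Naf(n,d)\le n+\lceil\delta n\rceil$.

\emph{Reduction of the lower bound.} Consider $\1$ and $\operatorname{diag}(e^{i\theta},1,\dots,1)$ with $\theta=\frac2n\arcsin\frac13$. With $N\le n$ queries, the least overlap of the two outputs is $\cos(N\theta/2)$. So the best gap between acceptance probabilities is $\sin(N\theta/2)$, and the Helstrom measurement attains it symmetrically about $1/2$. Hence $\Naf(n,d)\ge n$, which settles the case $n>d^{1-\delta}$.

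From now on $n\le d^{1-\delta}$, so $\xi\ge1$. Put $N=\Naf(n,d)$. We may assume $N\le2n\xi$, and then $N=o(n\log d)$.

\emph{Step 1: the task.} Let $q$ be the least power of two with $q^2>n$, so $q\le2\sqrt n$. Set
\[
k=\Big\lfloor\frac d{n\log^7d}\Big\rfloor,\quad r=qk,\quad \ell=\Big\lfloor\frac{2d}{3r}\Big\rfloor,\quad
B=1+\lceil\log_2n\rceil,\quad\gamma=\frac1{\log^3d},\quad\eta=B\gamma,\quad J=\lfloor\delta n\rfloor .
\]
These choices give
\begin{equation}\label{par}
\ell r=\big(\tfrac23-o(1)\big)d,\qquad N+10J\le\min\{\ell^2,r^2\},\qquad nk+N\log d=o(\gamma^2d),\qquad \eta N=o(J+1).
\end{equation}
The space $\Fc=\C^B\ot\C^2\ot\Ic$ has dimension $o(d)$. So we may regard $\Ic,\Oc,\Fc$ as mutually orthogonal coordinate subspaces of $\C^d$. Operators on $\Ic$ are extended by zero, $P$ is the projector onto $\Ic$, and $d'=d-nk$.

Take $s$ uniform, let $G$ be as above, and put $D=G^\dagger G-P$. For a unit vector $x\in\Ic$, \eqref{cov} shows that the covariance of $Gx$ has trace $1$ and norm at most $2/(\ell r)$. Bernstein's inequality and a $1/4$-net \cite{ver} give, for every $s$ and $\tau>0$,
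\[
\Pr[\|D\|>\tau]\le2\cdot81^{nk}\exp(-c\,\ell r\min\{\tau,\tau^2\}).
\]
Let $\Ec$ be the event $\|D\|\le\gamma/200$. By \eqref{par} and integration of the tail,
\begin{equation}\label{conc}
\Pr[\Ec^c]\le e^{-c\gamma^2d},\qquad \E(1+\|G\|)^p\le C^p\quad(1\le p\le\ell r).
\end{equation}

Choose functions $c_1,\dots,c_B:[n]\to\{\pm1\}$ such that $c_1\equiv1$ and the others separate points. For any labels $i,i'$ there is an $a$ with $s_ic_a(i)=s_{i'}c_a(i')$: take $a=1$ if $s_i=s_{i'}$, and a separating function otherwise. Let $D_a$ keep those blocks $(i,i')$ of $D$ for which $a$ is the first such index. Then $D=\sum_aD_a$, and $D_a$ is Hermitian and commutes with $\Sigma_a=\sum_is_ic_a(i)\ket i\bra i\ot\1_k$. Moreover $\|D_a\|\le\|D\|$, because $D_a$ is obtained from $D$ by maps of the form $X\mapsto(X\pm\Sigma_{a'}X\Sigma_{a'})/2$.

Label the basis of $\C^2$ by $\pm1$. The isometries $F_a:\Ic\to\Fc$ defined by $F_a\ket{i,y}=\ket a\ket{s_ic_a(i)}\ket{i,y}$ have orthogonal ranges. On $\Ec$, for complex $|z|\le100$, define
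\begin{align*}
A(z)&=(1+\eta)^{-1/2}\Big(G+z\sum_{a=1}^BF_a\sqrt{\gamma P-zD_a}\Big),\\
R(z)&=\1-P+A(z)+z\,(P-A(z))A(\bar z)^\dagger ,
\end{align*}
with the square root on $\Ic$ given by its binomial series. Both are analytic in a neighborhood of this disc. We have
\[
A(1)^\dagger A(1)=\frac{P+D+B\gamma P-D}{1+\eta}=P .
\]
So $A(1)$ maps $\Ic$ isometrically into $\Ic^\perp$. The operator $R(1)$ exchanges $\Ic$ with its image and fixes their orthogonal complement, so it is unitary. Let $W$ be Haar random on $\Ic^\perp$, and put
\[
U=R(1)\widetilde W,\qquad\widetilde W=\1_\Ic\oplus W .
\]
Let $\mathcal P$ and $\mathcal Q$ consist of the unitaries so obtained on $\Ec$ with $s^{[n]}=1$ and $s^{[n]}=-1$, respectively.

With an ancilla, $n$ queries solve this task with certainty. In the $i$-th query, send $\ket i$ together with half of a maximally entangled state on $\C^k\ot\C^k$. Then measure whether the output lies in $\Oc$ or $\Fc$. In the first case, measuring $O_i$ returns $s_i$. In the second case, measuring $\C^B\ot\C^2$ returns $a$ and $s_ic_a(i)$, because $\sqrt{\gamma P-D_a}$ commutes with $\Sigma_a$. In particular $\mathcal P$ and $\mathcal Q$ are disjoint.

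By the definition of $N$, the task has an eligible ancilla-free $N$-query tester. By averaging, there are a unit vector $\psi$ and a Hermitian $M$ with $\|M\|\le1$ such that $u=U^{\ot N}\psi$ satisfies
\begin{equation}\label{bias}
\E\big[1_\Ec\,s^{[n]}\bra uM\ket u\big]\ge\Pr[\Ec]/3 .
\end{equation}

\emph{Step 2: truncation.} Fix $s$ and $G$ in $\Ec$, and let $|z|=100$. The summands of $A(z)$ have orthogonal ranges, so $\|A(z)\|^2\le1+C\eta$. Let $Q$ project onto the sum of the ranges of $A(z)$ and $A(\bar z)$; its rank $j_0$ is at most $2nk$. For $x\in\Ic$ and $y\in\Ic^\perp$,
\[
R(z)(x+y)=(\1-Q)y+\big[A(z)x+Qy+z(P-A(z))A(\bar z)^\dagger Qy\big].
\]
The two summands are orthogonal, and the second has norm at most $\|A(z)\|\|x\|+C\|Qy\|$. Using $(\alpha+\beta)^2\le(1+\eta)\alpha^2+(1+1/\eta)\beta^2$, we get
\[
R(z)^\dagger R(z)\le(1+C\eta)\1+(C/\eta)\,Q .
\]
For $j\le N$, Schur's lemma and \eqref{dim} give, on $(\Ic^\perp)^{\ot j}$,
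\[
\E_W(W^\dagger QW)^{\ot j}=\sum_{\lambda\vdash j}\frac{h_\lambda(j_0)}{h_\lambda(d')}\Pi_\lambda\le\Big(\frac{2nk+N}{d'}\Big)^j\1\le\eta^{2j}\1 .
\]
Expanding the $N$-th tensor power of the previous inequality therefore yields
\[
\E_W\big\|(R(z)\widetilde W)^{\ot N}\psi\big\|^2\le(1+C\eta)^N=e^{o(J+1)} .
\]

Let $\widetilde R$ be the Taylor polynomial of degree $J$ of $R(z)^{\ot N}$, evaluated at $z=1$, and let $\tilde u=\widetilde R\,\widetilde W^{\ot N}\psi$. Cauchy's estimates for functions with values in $L^2(W)$ give
\begin{equation}\label{trunc}
\big(\E_W\|u-\tilde u\|^2\big)^{1/2}\le e^{o(J+1)}\sum_{j>J}100^{-j}\le\frac1{50}.
\end{equation}

Write $R(z)=\sum_jR_jz^j$, so that $R_0=\1-P+(1+\eta)^{-1/2}G$. Every entry of $R_j$ is a polynomial in $s$ and the entries of $G$ and $\bar G$. Define the \emph{weight} of such a matrix as the sum of the absolute values of all coefficients of all its entries. Weight is submultiplicative. The matrix $G$ has degree $1$ and weight at most $d^2$, and $F_a$ has degree $1$ and weight at most $2d$. An entry of $D_a$ is an entry of $D$ times a $0/1$-valued function of $s_is_{i'}$. So $D_a$ has degree at most $4$ and weight at most $2d^3$. Since $B$ and $1/\gamma$ are at most $d$, the binomial series shows that
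\begin{equation}\label{weight}
R_j\text{ has degree at most }4j\text{ and weight at most }d^{Cj}\qquad(j\ge1).
\end{equation}

These polynomials define $\widetilde R$ and $\tilde u$ outside $\Ec$ as well. The operator $\widetilde R$ is the sum of the $\binom{N+J}{J}$ products $R_{j_1}\ot\cdots\ot R_{j_N}$ with $j_1+\dots+j_N\le J$. Hence
\[
\|\widetilde R\|\le2^Nd^{CJ}(1+\|G\|)^{N+4J}.
\]
By Cauchy-Schwarz, \eqref{conc} and \eqref{par},
\[
\E\big[1_{\Ec^c}\|\tilde u\|^2\big]\le\exp\big(-c\gamma^2d+C(N+J\log d)\big)=o(1).
\]
On $\Ec$, by \eqref{trunc}, replacing $u$ with $\tilde u$ changes $\E_W\bra uM\ket u$ by at most $\frac1{50}(2+\frac1{50})$. Thus \eqref{bias} implies
\begin{equation}\label{bias2}
\E\big[s^{[n]}\bra{\tilde u}M\ket{\tilde u}\big]\ge1/4 .
\end{equation}

\emph{Step 3: reduction to Lemma~\ref{gauss}.} Under the unitary group of $\Ic^\perp$, the space $(\C^d)^{\ot N}$ splits into irreducible representations $\lambda$ with at most $N$ boxes. Divide each isotypic component of $\psi$ by $\sqrt{\kappa_\lambda}$, computed in dimension $d'$, and call the result $\phi$. Then $\|\phi\|^2\le(1-N/d')^{-N}\le2^N$. Let $Z$ be a matrix on $\Ic^\perp$ with independent Gaussian entries of variance $1/d'$, and put $\widetilde Z=\1_\Ic\oplus Z$. We claim that
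\[
\E\,\widetilde W^{\ot N}\ket\psi\bra\psi\widetilde W^{\dagger\ot N}=\E\,\widetilde Z^{\ot N}\ket\phi\bra\phi\widetilde Z^{\dagger\ot N}.
\]
Indeed, terms with unequal numbers of factors $\Ic^\perp$ on the two sides vanish by phase invariance, and the others agree by \eqref{twirl}. So \eqref{bias2} also holds with $\tilde u=\widetilde R\,\widetilde Z^{\ot N}\phi$.

By \eqref{par}, $\ell r\le d'\le2\ell r$. Take $\Gb=[\,G\mid Z_1\mid Z_2\,]$ as in Lemma~\ref{gauss}, where $Z_1$ and $Z_2$ have $d'$ columns each. Realize $Z$ by stacking $Z_1$ on the first $d'-\ell r$ rows of $Z_2$ and multiplying by $\sqrt{\ell r/d'}\le1$. Then
\[
R_0\widetilde Z=(1+\eta)^{-1/2}G+Z=\Gamma_1\Gb\Gamma_1'+\Gamma_2\Gb\Gamma_2'
\]
for fixed contractions $\Gamma_1,\Gamma_1',\Gamma_2,\Gamma_2'$. For $j\ge1$, \eqref{weight} shows that $R_j\widetilde Z$ has degree at most $5j$ and weight at most $d^{Cj}$, as a polynomial in $s,\Gb,\bar\Gb$.

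In each product $R_{j_1}\widetilde Z\ot\cdots\ot R_{j_N}\widetilde Z$, expand the factors with $j_a=0$ by the last display. Expand the other factors into monomials times matrix units. This gives
\[
\tilde u=\sum_\alpha w_\alpha\,\omega_\alpha\,\Gamma_\alpha\Gb^{\ot N_\alpha}\phi_\alpha,\qquad\sum_\alpha|w_\alpha|\le e^{C(N+J\log d)} .
\]
Here $N_\alpha\le N$, and $\omega_\alpha$ is a monomial of degree at most $5J$ in $s,\Gb,\bar\Gb$. The coefficients $w_\alpha$, contractions $\Gamma_\alpha$ and unit vectors $\phi_\alpha$ are deterministic.

Consider a pair $(\alpha,\beta)$ in $s^{[n]}\bra{\tilde u}M\ket{\tilde u}$, and omit its coefficient. Every entry $\bra x\Gb\ket y$ in $\omega_\alpha\bar\omega_\beta$ can be absorbed as one more tensor factor of the ket, and every conjugate entry as one more factor of the bra. The pair thus contributes
\[
s^I\,\bra{\phi''}\Gb^{\dagger\ot N''}M'\,\Gb^{\ot N'}\ket{\phi'},\qquad |I|\ge n-10J,\quad N',N''\le N+10J,
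\]
with fixed unit vectors $\phi',\phi''$ and $\|M'\|\le1$. Its expectation vanishes unless $N'=N''$, by phase invariance. In that case Lemma~\ref{gauss} applies, by \eqref{par}. Summing over all pairs in \eqref{bias2},
\[
\frac14\le e^{C(N+J\log d)}\;k^{-(n-10J)/2}\;(N+10J)^{(N-n+20J)/4}.
\]

\emph{Step 4: conclusion.} We have $\log k=\log d-L-o(\log d)$ and $\log(N+10J)\le L+\log3$. Also $L\le\log d$, $J\le\delta n$ and $N=o(n\log d)$. Taking logarithms in the last inequality gives
\[
(N-n)L\ge2n(\log d-L)-(C\delta+o(1))\,n\log d .
\]
That is, $N\ge n(2\xi-1)-(C\delta+o(1))n\xi$. Since $\xi\le2\xi-1$, the theorem follows.
\end{proof}

Theorem~\ref{upper} applies to estimation as well as testing. For example, the parallel tomography protocol of He, Li and Yang \cite{hly} can be run without an ancilla in $O(d^2/\varepsilon)$ queries for diamond distance $\varepsilon$. The proof also works for two unknown unitaries: the $(\lambda,\lambda')$ component has Schmidt rank at most $h_\lambda(d)h_{\lambda'}(d)$, so one adds $m$ queries to each device. In particular, the reference system that \cite{xie} introduces when $\varepsilon$ is not small can always be replaced by at most $d$ further queries to each unknown unitary.

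Our results concern one round of parallel queries, and they do not address gate complexity. It would be interesting to know whether classical feedback between several ancilla-free rounds lowers the cost. The hard task of Theorem~\ref{main} was built for the purpose, and a natural task with the same sharp constant for growing $n$ remains to be found.

\appendix
\section{Optimality of $d$ extra queries}

For fixed $d$ and large $n$, Theorem~\ref{upper} adds exactly $d$ queries. This appendix shows that fewer cannot reproduce the output state.

\begin{thm}
Let $N=n+d-1$, and suppose $\binom{N}{d-1}>N^{d-2}$, which holds for all large $n$. Let $\psi$ be maximally entangled between the symmetric subspace of $(\C^d)^{\ot n}$ and an ancilla. There are no state $\phi$ on $(\C^d)^{\ot N}$ and no channel that map $U^{\ot N}\phi$ to $(U^{\ot n}\ot\1)\psi$ for all $U\in\mathrm U(d)$.
\end{thm}

\begin{proof}
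Suppose they exist. Since the target is pure, we may take $\phi$ pure. Some Kraus operator $K$ then satisfies $KU^{\ot N}\phi=g(U)(U^{\ot n}\ot\1)\psi$ with $g\not\equiv0$. Let $\mathcal V$ be the space of polynomials $U\mapsto v^{\mathsf T}U^{\ot N}\phi$, and let $\mathcal M$ be the span of the matrix entries of $U^{\ot n}$ on the symmetric subspace. Then $g\mathcal M\subset\mathcal V$.

In particular, $p_1=gU_{11}^n$ and $p_2=gU_{22}^n$ are homogeneous polynomials of degree $N$. The identity $p_1U_{22}^n=p_2U_{11}^n$ holds on $\mathrm U(d)$, and hence for all matrices. So $U_{11}^n$ divides $p_1$, and we may take $g$ to be a nonzero homogeneous polynomial of degree $d-1$.

Let $\mathrm{GL}(d)$ act on polynomials by $(A\cdot p)(U)=p(A^{\mathsf T}U)$. Both $\mathcal V$ and $\mathcal M$ are invariant, and $\mathcal V$ is a quotient of $(\C^d)^{\ot N}$. Hence $g'\mathcal M\subset\mathcal V$ for every $g'$ in the representation generated by $g$. Choose $g'$ to be a highest weight vector, of weight $\nu\vdash d-1$.

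The $\binom{N}{d-1}$ monomials of degree $n$ in the first row of $U$ lie in $\mathcal M$ and are highest weight vectors of weight $(n)$. Their products with $g'$ are linearly independent highest weight vectors in $\mathcal V$, of weight $\mu=\nu+(n)$. Thus $f_\mu\ge\binom N{d-1}$. But $\mu$ has at most $d-2$ boxes below its first row, and a standard tableau is determined by their entries. So $f_\mu\le N^{d-2}$, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{xie} W. Xie, \emph{Ancilla-free certification of unitary quantum processes}, arXiv preprint (November 2022).
\bibitem{cdps} G. Chiribella, G. M. D'Ariano, P. Perinotti and M. F. Sacchi, Phys. Rev. Lett. \textbf{93}, 180503 (2004).
\bibitem{bbm} E. Bagan, M. Baig and R. Mu\~noz-Tapia, Phys. Rev. A \textbf{70}, 030301(R) (2004).
\bibitem{cds} G. Chiribella, G. M. D'Ariano and M. F. Sacchi, Phys. Rev. A \textbf{72}, 042338 (2005).
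\bibitem{kahn} J. Kahn, \emph{Fast rate estimation of a unitary operation in $SU(d)$}, Phys. Rev. A \textbf{75}, 022326 (2007).
\bibitem{cdr} G. Chiribella, G. M. D'Ariano and M. Roetteler, \emph{Identification of a reversible quantum gate: assessing the resources}, arXiv:1306.0719.
\bibitem{mpw} W. Matthews, M. Piani and J. Watrous, \emph{Entanglement in channel discrimination with restricted measurements}, arXiv:1004.0888.
\bibitem{pw} D. Puzzuoli and J. Watrous, \emph{Ancilla dimension in quantum channel discrimination}, arXiv:1604.08197.
\bibitem{liu} Z. Liu, Z. Du, Y. Tang, Z.-W. Liu, J. Eisert and I. Roth, \emph{Efficient certification of time-reversal symmetry requires entanglement}, arXiv:2610.01555.
\bibitem{zheng} C. Zheng, K. Wang, X. Yu and Z. Zhang, \emph{Quantum memory advantage for nonadaptive unitary tomography}, arXiv:2612.11096.
\bibitem{dlt} D. P. DiVincenzo, D. W. Leung and B. M. Terhal, IEEE Trans. Inf. Theory \textbf{48}, 580 (2002).
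\bibitem{ew} T. Eggeling and R. F. Werner, Phys. Rev. Lett. \textbf{89}, 097905 (2002).
\bibitem{hw} A. S. Holevo and R. F. Werner, Phys. Rev. A \textbf{63}, 032312 (2001).
\bibitem{beals} R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, J. ACM \textbf{48}, 778 (2001).
\bibitem{mac} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. (Oxford University Press, 1995).
\bibitem{fk} J. Faraut and A. Kor\'anyi, \emph{Function spaces and reproducing kernels on bounded symmetric domains}, J. Funct. Anal. \textbf{88}, 64 (1990).
\bibitem{ver} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{hly} E. He, Z. Li and Y. Yang, \emph{Query-optimal unitary channel tomography in diamond distance with parallel access}, arXiv:2609.38145.
\end{thebibliography}
\end{document}
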